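# Blindfold LMO: Asynchronous Time Complexity Beyond the Norm-Equivalence Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers built on a linear minimization oracle (LMO), such as Muon, can be run asynchronously in any norm. Under bounded variance, the time guarantee of Ringmaster LMO is driven by the term $L\Delta\rho^2\sigma^2/\varepsilon^4$, where $\rho$ is the Euclidean radius of the unit ball. Whether a matching lower bound holds in arbitrary norms was left open, even for one worker. We show that it does not. Our method, Blindfold LMO, replaces $\rho$ in this term by the radius of the smallest central hyperplane section of the ball, up to logarithmic factors. It explores the objective without reading one directional derivative, and needs that derivative only in a final bisection. In particular, noise confined to one known direction costs $\widetilde{\mathcal O}(\varepsilon^{-2})$ stochastic gradients in every dimension. We then show that the guarantee of Ringmaster LMO is optimal, among all randomized algorithms, in every symmetric norm of sufficiently high dimension. This covers the spectral norm on square matrices and its layerwise versions. Finally, two noisy directions already cost $\Omega(\varepsilon^{-3})$ gradients, so exactly one direction can be removed in this way.

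## 1 Introduction

Muon (Jordan et al., 2024) has made the choice of norm a central part of optimizer design. In the framework of Pethick et al. (2025), each norm defines an update through an LMO over its unit ball, and the spectral norm gives Muon. Sadiev et al. (2026) brought this framework to workers of unequal speed. For $L$-smooth objectives, their method Ringmaster LMO reaches an $\varepsilon$-stationary point in time

$$
\mathcal O\left(\min_{m\in[n]}H_m\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\rho^2\sigma^2}{m\varepsilon^4}\right)\right). \tag{1}
$$

Here $H_m$ is the harmonic mean of the $m$ smallest computation times, and $\rho$ converts Euclidean noise to the dual norm.

In the Euclidean norm, (1) matches the lower bound of Tyurin and Richtárik (2023). Sadiev et al. pose the case of arbitrary norms as an open problem and note that even its synchronous version is unresolved. We therefore ask:

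> *Is (1) the optimal time complexity in every norm?*

The answer is no, and the gap can be a factor of $L\Delta/\varepsilon^2$ up to logarithms. For symmetric norms in high dimension, the answer is yes.

**Table 1.** The closest theoretical results.

| Result | Norm | Heterogeneous workers | Bound |
|---|---|---|---|
| Arjevani et al. (2023) | Euclidean | ✗ | Lower |
| Tyurin and Richtárik (2023) | Euclidean | ✓ | Upper; lower for zero-respecting methods |
| Hübler et al. (2026) | Spectral, elongated matrices | ✗ | Lower |
| Ringmaster LMO | Any | ✓ | Upper, with $\rho$ |
| Theorem 4.1 **[new]** | Any | ✓ | Upper, with $\rho_2\le\rho$ |
| Theorem 4.2 **[new]** | Any symmetric, high dimension | ✓ | Lower, with $\rho$ |

### 1.1 Contributions

- **A faster method for arbitrary norms.** Blindfold LMO removes $\rho$ from the $\varepsilon^{-4}$ term. The worst direction of the norm contributes only the time of polylogarithmically many gradient estimates (Theorem 4.1).
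- **Optimality in symmetric norms.** We match (1) up to a universal constant, for all worker speeds and all randomized algorithms, with no restriction on their queries (Theorem 4.2).
- **A tight counterexample.** For a norm with one long axis, we determine the time complexity up to logarithms (Corollary 4.3).
- **Only one direction is free.** Noise confined to $k$ directions requires $\Omega(\varepsilon^{-4+2/k})$ gradients (Theorem 4.4).

### 1.2 Related work

**LMO-based optimizers and their lower bounds.** Hübler et al. (2026) and Zhang and Lin (2026) prove sequential lower bounds in the spectral geometry under heavy-tailed noise. The former bound already implies the one-worker case of Theorem 4.2 for the spectral norm on matrices of large aspect ratio, at least $L\Delta/\varepsilon^2$. Tao et al. (2026) characterize the worst-case iteration complexity of Muon. These lower bounds are specific to the spectral geometry.

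**Asynchronous stochastic optimization.** Tyurin and Richtárik (2023) introduced the time lower-bound argument that we adapt. They also introduced Rennala SGD, whose way of collecting batches we use. Tyurin (2025) treats time-varying speeds and Wu and Luo (2026) treat heavy tails, both in Euclidean space. Sokolov et al. (2026) give time upper bounds in general norms under light-tailed noise measured in the dual norm.

**Low-dimensional search and borrowed tools.** Bisection-type methods find stationary points quickly with exact oracles when the whole space has low dimension (Vavasis, 1993; Bubeck and Mikulincer, 2020; Chewi et al., 2023). In our setting, each slice transverse to the bisected direction is itself a high-dimensional nonconvex problem. Our lower bounds use the chain of Carmon et al. (2020). The Bernoulli masking, its smoothed form, and the use of random hidden directions come from Arjevani et al. (2023).

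## 2 Preliminaries and setup

### 2.1 Optimization model and LMO geometry

We minimize $f(x)=\mathbb E[f(x;\xi)]$ over $\mathbb R^d$, starting from $x_0=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm, and $\|\cdot\|_*$ for its dual. For a subspace $Y$, set

$$
\rho_Y=\max_{y\in Y,\ \|y\|\le1}|y|,\qquad
\|g\|_Y=\max_{y\in Y,\ \|y\|\le1}\langle g,y\rangle,\qquad
\operatorname{lmo}_Y(g)\in\operatorname*{arg\,min}_{y\in Y,\ \|y\|\le1}\langle g,y\rangle .
$$

The Gelfand widths of the unit ball are $\rho_k=\min\{\rho_Y:\operatorname{codim}Y=k-1\}$. The first of them is the constant in (1):

$$
\rho_1=\rho=\sup_{z\ne0}\|z\|_*/|z|.
$$

### 2.2 Function and oracle assumptions

**Assumption 2.1 (Lower boundedness).** $f(x_0)-\inf f\le\Delta$.

**Assumption 2.2 (Bounded variance).** Each $f(\cdot;\xi)$ is differentiable. For all $x$, we have $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\mathbb E|\nabla f(x;\xi)-\nabla f(x)|^2\le\sigma^2$.

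**Assumption 2.3 (Smoothness).** $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

We let $\sigma_Y^2\le\sigma^2$ be a uniform bound on the variance of the orthogonal projection of the noise onto $Y$. The choice $\sigma_Y=\sigma$ is always valid. Throughout, $K=L\Delta/\varepsilon^2\ge1$.

### 2.3 Distributed computation model

**Assumption 2.4 (Fixed computation times).** Worker $i\in[n]$ needs time $\tau_i$ to return a stochastic gradient with a fresh sample, where $0<\tau_1\le\dots\le\tau_n$.

Communication and server computation take no time. An algorithm may be randomized, and may start or abort queries at any time. It observes only the returned gradients. Define

$$
H_m=\Big(\frac1m\sum_{i\le m}\frac1{\tau_i}\Big)^{-1},\qquad t(B)=\min_{m\in[n]}H_m\Big(1+\frac Bm\Big).
$$

Note that $t(aB)\le a\,t(B)$ for $a\ge1$.

The *time complexity* $T_\varepsilon$ is the infimum of the times within which some algorithm, on every admissible problem, outputs $\hat x$ with $\|\nabla f(\hat x)\|_*\le\varepsilon$ with probability at least $9/10$. The proof of (1) in Sadiev et al. (2026, Theorems 4.1 and 4.3) bounds the average gradient norm. By Markov's inequality it gives $T_\varepsilon=\mathcal O(K\,t(1+\rho^2\sigma^2/\varepsilon^2))$.

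## 3 Blindfold LMO method

Fix a hyperplane $Y$ through the origin. Choose $v$ with $\|v\|=1$ at $\|\cdot\|$-distance $1$ from $Y$. Every $x$ can be written as $\alpha v+y$ with $y\in Y$, and we call $\alpha$ its *height*. Since $|\alpha|\le\|x\|$ and $\|y\|\le2\|x\|$,

$$
\|g\|_*\le|\langle g,v\rangle|+2\|g\|_Y. \tag{2}
$$

**Units.** In this section and in the analysis of the method, lengths are measured in units of $\eta=\varepsilon/(8L)$ and function values in units of $L\eta^2$. The objective is then $1$-smooth, its gap is at most $64K$, and the goal is $\|\nabla f\|_*\le8$. The two noise levels become

$$
b=64\rho^2\sigma^2/\varepsilon^2,\qquad b_Y=64\rho_Y^2\sigma_Y^2/\varepsilon^2 .
$$

**Trails.** A *trail of sign* $s\in\{+,-\}$ is a finite sequence of points. Each edge $(z,z')$ between consecutive points carries a *credit*, which is the decrease of $f$ that it claims. There are two kinds of edges.

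- A *checked* edge has $z'-z\in Y$, and its credit is certified by measurement.
- A *blind* edge has $z'-z=sv$ and credit $1$, with no certificate. Its *slope* is $\langle\nabla f(z),z'-z\rangle$.

The credit of a trail is the sum of the credits of its edges. A *run* is a nonempty set of consecutive blind edges, ignoring any checked edges between them.

Where no descent is available within $Y$, the method does not know whether $v$ or $-v$ descends, so it keeps both options. Doing this repeatedly would branch exponentially. However, a trail that turns back returns to a height it has already visited, and values at equal heights can be compared using derivatives within $Y$ alone. If the comparison confirms the claimed decrease, we keep that decrease. If it refutes the claim, we continue forward. Two trails therefore suffice.

Distant points are expensive to compare accurately, so we arrange the comparisons in levels. Let $K'=\lfloor64K\rfloor+1$ and

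$$
\gamma_0=1,\qquad m_j=\min\{\lceil2\gamma_j^{1/4}\rceil,\lceil K'/\gamma_j\rceil\},\qquad\gamma_{j+1}=m_j\gamma_j .
$$

Let $J$ be the first index with $\gamma_J\ge K'$. The procedure $\mathrm{Fork}_j(z)$ returns two trails $\Gamma^+,\Gamma^-$ starting at $z$, each of credit at least $\gamma_j$.

**Algorithm 1: Exploration.**

*Procedure $\mathrm{Fork}_0(z)$.*

1. Compute an estimate $\hat g$ with $\|\hat g-\nabla f(z)\|_Y\le1/2$.
2. If $\|\hat g\|_Y\ge2$, let both trails be the checked edge $(z,z+\operatorname{lmo}_Y(\hat g))$ with credit $1$. Otherwise return the blind edges $(z,z+v)$ and $(z,z-v)$.

*Procedure $\mathrm{Fork}_{j+1}(z)$, with $\gamma=\gamma_j$.* Set $(\Gamma^+,\Gamma^-)=\mathrm{Fork}_j(z)$. This is the *opening call*. Then repeat the following until both credits are at least $\gamma_{j+1}$.

1. Let $\Gamma^s$ be a trail of smallest credit and $P$ its endpoint. Set $(A^+,A^-)=\mathrm{Fork}_j(P)$.
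2. Let $A$ be the longest initial part of $A^{-s}$ whose heights all occur on $\Gamma^s$. Let $Q$ be its endpoint, and let $W$ be the first point of $\Gamma^s$ at the height of $Q$.
3. The *hairpin* follows $\Gamma^s$ from $W$ to $P$ and then $A$ from $P$ to $Q$. Let $c$ be its credit. Compute an estimate $\hat D$ of $f(Q)-f(W)$ to accuracy $\gamma/8$.
4. If $\hat D>-c+\gamma/8$, **reject** the hairpin and append $A^s$ to $\Gamma^s$.
5. Otherwise **accept** it. Replace the part of $\Gamma^s$ after $W$ by the checked edge $(W,Q)$ with credit $c-\gamma/4$.
6. If the hairpin was accepted and $A\ne A^{-s}$, then $W=z$, and $\Gamma^s$ is now a single edge. Make a new opening call $\mathrm{Fork}_j(Q)$. Reset each of $\Gamma^\pm$ to this edge followed by the returned trail of that sign.

The blind edges of a returned trail of positive level split into consecutive *blocks*, according to the immediate subcall that supplied them. Each block is an initial portion of the blind edges of one trail of that subcall. It comes either from the latest opening call or from a rejection.

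Number the blind edges $1,2,\dots$. A *boundary* is $0$ or the last index of a block. Put $\omega=1/(1+16J+4\log_2\gamma_J)$.

**Algorithm 2: Blindfold LMO.**

1. Run $\mathrm{Fork}_J(x_0)$ and store all subcalls. Make this call *current*, mark the last blind edge of each of its trails, and set $\theta=2$.
2. While the current call has positive level, process its two trails in turn as follows.
   - **Bisect.** Set $l=0$ and let $r$ be the marked index. While some boundary lies strictly between $l$ and $r$, take the median such boundary $q$. Estimate the mean slope of each run $(i,q]$, $l\le i<q$, to accuracy $\omega$. If all estimates are at most $-\theta-\omega$, set $l=q$. Otherwise set $r=q$ and increase $\theta$ by $2\omega$.
   - **Descend.** If the block containing $(l,r]$ came from a rejection, make its subcall current at once. Mark edge $r$ in the subcall's appended trail, and mark the last blind edge of $A$ in its other trail. If instead both bisections end in blocks of the opening call, make that call current and mark the two edges $r$.
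3. Return the starting point of the current call.

If an instruction is undefined, the method returns $x_0$. This happens only after a failed estimate.

Each estimate uses one batch of queries (Lemma A.2). Batches are collected without waiting for slow workers and without knowing their speeds (Lemma A.1).

## 4 Theoretical analysis

### 4.1 Arbitrary norms

**Theorem 4.1 (Time complexity of Blindfold LMO; proof in Appendix B).** *Suppose Assumptions 2.1–2.4 hold. For every hyperplane $Y$ and every $\delta\in(0,1/2)$, Algorithm 2 returns a point with $\|\nabla f(\hat x)\|_*\le\varepsilon$ with probability at least $1-\delta$, in time*

$$
\widetilde{\mathcal O}\Big(K\,t\big(1+\rho_Y^2\sigma_Y^2/\varepsilon^2\big)+t\big(1+\rho^2\sigma^2/\varepsilon^2\big)\Big).
$$

*The hidden factor is polynomial in $\log(2K(1+\rho\sigma/\varepsilon)/\delta)$ and has no other dependence on the norm, the dimension or the workers. In particular, in every norm,*

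$$
T_\varepsilon=\widetilde{\mathcal O}\left(\min_{m}H_m\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\rho_2^2\sigma^2}{m\varepsilon^4}\Big)+\min_mH_m\Big(1+\frac{\rho^2\sigma^2}{m\varepsilon^2}\Big)\right). \tag{3}
$$

*Proof sketch.* Both top-level trails claim more decrease than the gap permits, so each contains a run that does not descend steeply. Bisection passes this property to both trails of a single subcall. At level zero it says that neither $v$ nor $-v$ descends steeply. The gradient within $Y$ is already small there, so (2) applies.

**Discussion.** Up to logarithms, (3) is never worse than (1).

The theorem also gives a new Euclidean result. Suppose the noise is always a multiple of a known vector $v$, as in the synthetic experiment of Sadiev et al. Taking $Y=v^\perp$ gives $\sigma_Y=0$. One worker then needs only $\widetilde{\mathcal O}((L\Delta+\sigma^2)/\varepsilon^2)$ gradients. This holds in every dimension and requires neither convexity nor smooth sample losses.

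### 4.2 Symmetric norms

Call a norm *$D$-spread* if there is a random vector $u$ with

$$
|u|=1,\qquad\|u\|=1/\rho,\qquad\mathbb E[uu^\top]\preceq I/D .
$$

**Theorem 4.2 (Matching lower bound; proof in Appendix C).** *There are universal constants $c,C>0$ with the following property. If $K\ge C$ and the norm is $D$-spread with $D\ge CK^3(n+\rho^2\sigma^2/\varepsilon^2)$, then for all computation times,*

$$
T_\varepsilon\ge c\min_{m\in[n]}H_m\Big(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\rho^2\sigma^2}{m\varepsilon^4}\Big).
$$

**Discussion.** Suppose the variable consists of matrix blocks with at least $D$ entries each. We call the norm *symmetric* if it is invariant under signed permutations of the rows and columns of each block.

Such a norm is $D$-spread. To see this, apply a uniformly random symmetry to a Euclidean unit vector of norm $1/\rho$. The signs make its second-moment matrix diagonal, and the permutations make each diagonal entry at most $1/D$.

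The theorem therefore covers all $\ell_p$ norms, unitarily invariant norms and $\ell_p\to\ell_q$ operator norms, as well as weighted layerwise maxima of these. It also shows that the $(L_0,L_1)$-smooth guarantee of Sadiev et al. (2026, Theorem 4.3) is optimal in these norms when $\varepsilon\le L_0/L_1$. Their class contains the $L_0$-smooth functions, and their $L_1$ terms are dominated in that range.

**Corollary 4.3 (A norm with one long axis; proof in Appendix C).** *Let $\|x\|^2=x_1^2/a^2+\sum_{i\ge2}x_i^2$ with $a\ge1$. If $K\ge C$ and $d>CK^3(n+\sigma^2/\varepsilon^2)+1$, then*

$$
T_\varepsilon=\widetilde\Theta\Big(K\,t(1+\sigma^2/\varepsilon^2)+t(1+a^2\sigma^2/\varepsilon^2)\Big).
$$

For one unit-speed worker, $\sigma=\varepsilon$ and $a^2=K$, this is $\widetilde\Theta(K)$, whereas (1) is of order $K^2$.

### 4.3 Several noisy directions

**Theorem 4.4 (Noise of rank $k$; proof in Appendix D).** *For each $k\ge1$ there are $c_k,C_k>0$ with the following property. Let $K\ge C_k(1+\sigma/\varepsilon)^{2/k}$. Consider the Euclidean norm in sufficiently high dimension, with noise confined to the first $k$ coordinates. Any algorithm that succeeds with probability $9/10$ on all such problems needs at least*

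$$
c_k\,K\,(1+\sigma^2/\varepsilon^2)^{1-1/k}
$$

*stochastic gradients.*

**Discussion.** The width $\rho_2$ in (3) cannot be replaced by $\rho_3$. Take $k=2$ and $\sigma^2=L\Delta$. Rescaling the noiseless coordinates transfers the hard problems to the norm $\|(x,y)\|^2=|x|^2+a^2|y|^2$, where $x\in\mathbb R^2$. For $a\ge1$ this norm has $\rho=1$ and $\rho_3\le1/a$. For large $a$, a bound with $\rho_3$ would give $\widetilde{\mathcal O}(K)$ gradients, but $\Omega(K^{3/2})$ are necessary.

## 5 Conclusion

The guarantee of Ringmaster LMO is optimal in high-dimensional symmetric norms and can be polynomially suboptimal in others. In every norm, one direction can be removed from the leading statistical term. In general a second one cannot.

We do not obtain a formula for $T_\varepsilon$ in every norm, and we do not know whether Theorem 4.4 is tight for $k=2$. The lower bounds require high dimension. Blindfold LMO is a theoretical method: it stores its history, needs an LMO for a section of the ball, uses the problem parameters, and has large logarithmic factors. We analyze it only under classical smoothness.

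## A Auxiliary lemmas

**Lemma A.1 (Duration of a batch).** *For an integer $B\ge1$, let $\tau(B)=\min\{\tau:\sum_i\lfloor\tau/\tau_i\rfloor\ge B\}$. Then $\tau(B)\le t(B)\le2\tau(B)$. Without knowledge of the speeds, any list of $B$ queries can be answered in time $t(\lceil B\log(B/\delta')\rceil)$ with probability at least $1-\delta'$.*

*Proof.* In time $\tau$, the first $m$ workers complete at least $m\tau/H_m-m$ gradients. This gives $\tau(B)\le t(B)$.

For the second inequality, let $m$ count the workers with $\tau_i\le\tau(B)$. Then $H_m\le\tau(B)$ and $B\le m\tau(B)/H_m$.

For the last claim, restart all workers and let each repeatedly draw a uniformly random query from the list. Keep the first answer to each query. After $\lceil B\log(B/\delta')\rceil$ answers, a given query has been missed with probability at most $\delta'/B$. ∎

**Lemma A.2 (Estimates).** *Use the units of Section 3 and let $\delta'\le1/2$. Each of the following estimates can be obtained from one batch, with failure probability at most $\delta'$.*

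1. *A gradient, to accuracy $1/2$ in $\|\cdot\|_Y$, from $\mathcal O((1+b_Y)\log(1/\delta'))$ queries.*
2. *The difference $f(Q)-f(W)$, where $Q-W\in Y$ and $\|Q-W\|\le\ell$, to accuracy $e$, from $\mathcal O\big((1+b_Y\ell^2/e^2+(\ell^2/e)^{2/3})\log(1/\delta')\big)$ queries.*
3. *Given $r$ consecutive blind edges, the mean slopes of all $r$ runs that end at the last one, each to accuracy $\omega$, from $\mathcal O\big((r+b\omega^{-2}\log(2r))\log(r/\delta')\big)$ queries.*

*Proof.* (1) The mean of $M$ samples has mean squared error at most $b_Y/M$ in $\|\cdot\|_Y$. For $M\ge144b_Y$, it is within $1/6$ of the gradient with probability at least $3/4$. Take $\mathcal O(\log(1/\delta'))$ such means and select one within $1/3$ of a strict majority of them (Nemirovski and Yudin, 1983). If a strict majority is accurate, such a mean exists and has error at most $1/2$.

(2) We use stratified sampling (Haber, 1966). The difference is the integral over $[0,1]$ of $\lambda\mapsto\langle\nabla f(W+\lambda(Q-W)),Q-W\rangle$, which is $\ell^2$-Lipschitz. Query one uniform point in each of $M$ equal subintervals and average. The result is unbiased, with variance at most $b_Y\ell^2/M+\ell^4/M^3$. Choose $M$ to make this at most $e^2/4$, and take a median of repetitions.

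(3) A sampled slope has variance at most $b$. Let $M=\lceil8b/\omega^2\rceil+1$. For each $i=0,\dots,\lceil\log_2r\rceil$, query the starting point of each of the last $\min\{2^i,r\}$ edges $\lceil M/2^i\rceil$ times. A run with length in $(2^{i-1},2^i]$ receives at least $M/2$ of these samples, equally divided among its edges. Their average is unbiased, with variance at most $\omega^2/4$. Medians and a union bound finish the proof. ∎

**Lemma A.3 (Carmon et al., 2020, Lemmas 1–2; Arjevani et al., 2023, Lemma 2).** *There is a smooth $\varphi:\mathbb R^2\to[-12,12]$ with bounded gradient, satisfying $\varphi(a,a')=0$ whenever $|a|\le1/2$, with the following property. For every $N$, the function*

$$
F(y)=\sum_{i=1}^N\varphi(y_{i-1},y_i),\qquad y\in\mathbb R^N,\quad y_0=1,
$$

*has a $152$-Lipschitz gradient and partial derivatives bounded by $23$. If $|y_N|<1$, then some $j$ satisfies $|y_j|<1$ and $|\partial_jF(y)|>1$.*

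For the lower bounds, fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$.

## B Proof of Theorem 4.1

We work in the units of Section 3.

**Size of the recursion.** The bounds in this step hold whether or not the estimates are accurate.

Consider one iteration of $\mathrm{Fork}_{j+1}$. A rejection adds at least $\gamma$ to the credit of $\Gamma^s$. An acceptance with $A=A^{-s}$ adds at least $3\gamma/4$. After a reset, both credits exceed the previous minimum by at least $3\gamma/4$.

Every two iterations therefore raise the minimum credit by at least $3\gamma/4$. It starts at $\gamma$ or more, so there are at most $2\lceil4(m_j-1)/3\rceil$ iterations. Each makes at most two subcalls, so there are at most $6m_j$ immediate subcalls in all.

Consequently, a level-$j$ call contains at most $\Lambda_j=6^j\gamma_j$ level-zero calls. Each of these creates points within distance $1$ of an existing point. All points of the call therefore lie within $\Lambda_j$ of its start, and each of its trails has at most $\Lambda_j$ blind edges. The whole execution has at most $\Lambda_J/\Lambda_j$ calls of level $j$.

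Finally, $\gamma_1=2$, $\gamma_J<2K'$, and $\gamma_{j+1}\ge\gamma_j^{5/4}$ except possibly at the last level. Hence $J=\mathcal O(\log\log K')$, and $36^J$ is polylogarithmic in $K'$.

In the next four steps we assume that all estimates are accurate.

**Checked edges keep their claims.** We show that a checked edge $(z,z')$ of credit $c'$ satisfies $f(z')-f(z)\le-c'$. At level zero, smoothness gives

$$
f(z')-f(z)\le-\|\hat g\|_Y+\tfrac12+\tfrac12\le-1 .
$$

For an accepted hairpin, $f(Q)-f(W)\le\hat D+\gamma/8\le-(c-\gamma/4)$.

A blind edge of slope $p$ satisfies $f(z')-f(z)+1\le p+3/2$. Summing along any path of edges gives the implication

$$
f(\text{end})-f(\text{start})>-\text{credit}
\quad\Longrightarrow\quad
\sum_{\text{blind edges}}\big(p+\tfrac32\big)>0 . \tag{4}
$$

In particular, such a path contains a blind edge. The hypothesis of (4) holds for every rejected hairpin. It also holds for both top-level trails, because their credits exceed the gap $64K$.

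**The invariant.** We claim that, in each trail of the current call, the marked edge ends a run of mean slope at least $-\theta$. By (4), this holds initially.

A trail of level $j+1$ has at most $6m_j$ blocks. The total number of bisection steps is therefore at most

$$
2\sum_{j<J}\big(1+\log_2(6m_j)\big)\le8J+2\log_2\gamma_J .
$$

By the choice of $\omega$, we always have $2\le\theta\le3$.

**Bisection.** We show that the bisection maintains two properties.

- (a) Every run ending at $l$ has mean slope at most $-2$.
- (b) Some run contained in $(l,r]$ and ending at $r$ has mean slope at least $-\theta$.

Initially (a) is vacuous and (b) is the invariant.

Suppose the algorithm sets $l=q$. Then every run $(i,q]$ with $i\ge l$ has mean at most $-\theta\le-2$. A longer run ending at $q$ is the union of $(l,q]$ and a run ending at $l$, so (a) persists. If the run in (b) begins at or before edge $q$, remove its part up to $q$. That part has mean at most $-\theta$, so the remainder still has mean at least $-\theta$.

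Suppose instead that the algorithm sets $r=q$. Then some run $(i,q]$ with $i\ge l$ has mean greater than $-\theta-2\omega$. This is (b) for the new value of $\theta$, and (a) is unchanged.

When the bisection stops, $(l,r]$ is an initial portion of a single block. By (b), edge $r$ ends a run of mean at least $-\theta$ in the corresponding trail of that block's subcall.

**Descending one level.** If both bisections end in blocks of the opening call, the invariant holds for that call.

Otherwise, consider the block that came from a rejection. Acceptances delete only final parts of a trail, and resets delete all its blind edges. Since this block survived, the blind edges of $\Gamma^s$ at the time of the rejection were exactly the present edges $1,\dots,l$.

The blind edges in the forward half of the rejected hairpin, if there are any, thus form a run ending at $l$. By (a), their contribution to the sum in (4) is nonpositive. The backward half $A$ must therefore contain blind edges, and their mean slope exceeds $-3/2$. This proves the invariant for the other trail of the subcall.

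The algorithm ends at a level-zero call, at some point $z$, that satisfies the invariant. This call returned blind edges, so $\|\nabla f(z)\|_Y\le5/2$. Both slopes $\pm\langle\nabla f(z),v\rangle$ are at least $-3$. By (2),

$$
\|\nabla f(z)\|_*\le3+5=8,
$$

which is $\varepsilon$ in the original units.

**Probability and time.** The number of batches is polynomial in $K'$. Apply Lemmas A.1 and A.2 conditionally on the past, with $\delta'=\delta/\operatorname{poly}(K')$. With probability at least $1-\delta$, all batches are completed and all estimates are accurate. It remains to add up three costs.

*Level-zero estimates.* These take time $\widetilde{\mathcal O}(\Lambda_J\,t(1+b_Y))=\widetilde{\mathcal O}(K\,t(1+b_Y))$.

*Hairpin comparisons.* At level $j+1$, apply Lemma A.2(2) with $e=\gamma_j/8$ and $\ell=2\Lambda_{j+1}=\mathcal O(6^j\gamma_j^{5/4})$. Both $\ell^2/e^2$ and $(\ell^2/e)^{2/3}$ are $\mathcal O(36^j\gamma_j)$. There are at most $\Lambda_J/\Lambda_j=6^{J-j}\gamma_J/\gamma_j$ such comparisons. Summing over the levels gives time

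$$
\widetilde{\mathcal O}\big(36^J\gamma_J\,t(1+b_Y)\big)=\widetilde{\mathcal O}\big(K\,t(1+b_Y)\big).
$$

*Bisections.* These use $\mathcal O(\log K')$ batches, each of size $\widetilde{\mathcal O}(\Lambda_J+b)$. They take time $\widetilde{\mathcal O}(K\,t(1)+t(1+b))$.

The sum of these costs is the stated bound. Choosing $Y$ with $\rho_Y=\rho_2$, and taking $\sigma_Y=\sigma$, gives (3). ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

In this appendix, $c$ and $C$ denote universal constants that may change from line to line. Fix integers $N,B\ge1$.

Put $\nu(z)=\|z\|_*/\rho$. Let $U$ have independent columns $u_1,\dots,u_N$, each distributed as the spread vector. Then $|\langle u_i,z\rangle|\le\nu(z)\le|z|$.

Call $U$ *good* if $\sum_{i\ne j}\langle u_i,u_j\rangle^2\le10^{-4}/N$. By Markov's inequality, this fails with probability at most $10^4N^3/D$. For good $U$, we have $U^\top U\preceq1.01\,I$ and $\sum_{i\ne j}|\langle u_i,u_j\rangle|\le1/100$ for each $j$.

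**The objective.** A long Euclidean vector can have a small dual norm, so the usual Euclidean cutoff could create stationary points far from the origin. We instead cut off according to the distance from a dual ball. Let $r(x)$ be the Euclidean distance from $x$ to $\mathcal C=\{z:\nu(z)\le1/8\}$. Define

$$
\kappa(x)=\chi\big(r(x)^2/R^2\big),\qquad
\Phi(x)=\kappa(x)F(U^\top x)+|x|^2/8,\qquad R=C_0\sqrt N,
$$

where $C_0>\max\{200,\,24\sup|\chi'|\}$.

The function $r^2$ has a $2$-Lipschitz gradient of norm $2r$. Hence $|\nabla\kappa|\le2\sup|\chi'|/R$, and $\nabla\kappa$ is $C/R^2$-Lipschitz. For good $U$, it follows that:

- $\Phi$ is $C$-smooth in the Euclidean norm;
- $\Phi(0)-\inf\Phi\le24N$;
- $\nabla\Phi(x)=x/4+w$ with $|w|\le25\sqrt N$.

We claim that, for good $U$,

$$
\nu(\nabla\Phi(x))\le1/32\quad\Longrightarrow\quad r(x)<R/2\ \text{ and }\ |\langle u_N,x\rangle|\ge1 . \tag{5}
$$

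The hypothesis gives $x+4w\in\mathcal C$. Thus $r(x)\le100\sqrt N<R/2$, and $\kappa=1$ near $x$. If $|\langle u_N,x\rangle|<1$, the index $j$ from Lemma A.3 satisfies

$$
|\langle u_j,\nabla\Phi(x)\rangle|\ge1-\tfrac{23}{100}-\tfrac14>\tfrac1{32},
$$

a contradiction.

**The sample losses.** Let $S_i(y)=\sum_{j\ge i}(4|y_j|-1)_+^2$ and

$$
E(y)=\sum_{i=1}^N\chi(S_i(y))\,\varphi(y_{i-1},y_i).
$$

At any $y$, only the term $i=1+\max\{j\ge0:|y_j|>1/2\}$ can have a nonzero value or gradient. Since $|\nabla S_i|=8\sqrt{S_i}$, both $|E|$ and $|\nabla E|$ are at most $C$.

With $\xi\sim\mathrm{Bernoulli}(1/B)$, define

$$
\Phi(x;\xi)=\Phi(x)+(B\xi-1)\,\kappa(x)E(U^\top x).
$$

Its gradient is unbiased and, for good $U$, has variance at most $C(B-1)$.

Call $x$ *$\ell$-tame* if $r(x)\ge R$, or if $|\langle u_i,x\rangle|<1/4$ for all $i>\ell$. In the first case, the stochastic gradient is $x/4$. In the second case, $F-E$ depends locally only on $y_1,\dots,y_\ell$, while $E$ depends locally only on $y_1,\dots,y_{\ell+1}$. In either case, the stochastic gradient is unchanged if all $u_i$ with $i>\ell+\xi$ are replaced by zero.

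**A simulated execution.** Fix an algorithm, and maintain a *stage*, initially $0$. When a query started at stage $\ell$ completes, draw $\xi$ and answer with all $u_i$, $i>\ell+\xi$, replaced by zero. Then raise the stage to $\ell+\xi$ if it is smaller. This execution agrees with the true one as long as every completed query is tame for the stage at which it started.

Let $t_\ell$ be the time at which stage $\ell$ is reached. To reach stage $\ell+1$, a query started at or after $t_\ell$ must return with $\xi=1$. At most $B-1$ such queries complete before time $t_\ell+\tau(B)$. Given the past, we therefore have $t_{\ell+1}\ge t_\ell+\tau(B)$ with probability at least $(1-1/B)^{B-1}\ge1/e$.

Set $t^*=N\tau(B)/6$. Markov's inequality, applied to the number of shorter gaps, gives

$$
\mathbb P(t_N>t^*)\ge1-\tfrac65\big(1-\tfrac1e\big)>0.24 .
$$

**Tameness.** Fix $i$. Before stage $i$ is reached, the simulated execution does not depend on $u_i$. Consider the queries that are completed or in progress at time $\min\{t_i,t^*\}$ and were started before stage $i$. Include also the output at time $t^*$ if $t_i>t^*$. These points are independent of $u_i$. Since $\sum_j\tau(B)/\tau_j\le n+B$, there are at most $2N(n+B)$ of them.

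If one of these points has $r(x)<R$, write $x=x'+x''$ with $x'\in\mathcal C$ and $|x''|<R$. Then

$$
\mathbb P\big(|\langle u_i,x\rangle|\ge\tfrac14\big)\le\mathbb P\big(|\langle u_i,x''\rangle|\ge\tfrac18\big)\le64R^2/D .
$$

Suppose $D\ge CN^3(n+B)$. A union bound shows that $U$ is bad, or one of these tameness conditions fails, with probability at most $0.04$. By (5), some good $U$ therefore makes the true execution output a point with $\nu(\nabla\Phi)>1/32$ with probability at least $1/5$.

**Scaling.** Set $f(x;\xi)=a\lambda\,\Phi(x/\lambda;\xi)$, with $a=32\varepsilon/\rho$ and $\lambda=C\rho^2a/L$. Then $f$ is $L/\rho^2$-smooth in the Euclidean norm, which implies Assumption 2.3. Its gap is at most $CN\varepsilon^2/L$, and its variance is at most $C(B-1)\varepsilon^2/\rho^2$.

We may therefore take $N=\lfloor cK\rfloor$ and $B=1+\lfloor c\rho^2\sigma^2/\varepsilon^2\rfloor$. The failure event above becomes $\|\nabla f\|_*>\varepsilon$. By Lemma A.1, $T_\varepsilon\ge t^*\ge N\,t(B)/12$, which proves the theorem. ∎

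**Proof of Corollary 4.3.** The upper bound is Theorem 4.1 with $Y=\{x_1=0\}$, for which $\rho_Y=1$, while $\rho=a$. The first term of the lower bound is Theorem 4.2 for the Euclidean norm, applied to functions that do not depend on $x_1$.

For the second term, choose $u$ with $|u|=1$ and $\|u\|_*=\rho$. Let $B=1+\lfloor\rho^2\sigma^2/(4\varepsilon^2)\rfloor$ and $\xi\sim\mathrm{Bernoulli}(1/B)$. Consider

$$
f_\pm(x;\xi)=\frac L{2\rho^2}\langle u,x\rangle^2\pm B\xi\,\frac{2\varepsilon}\rho\langle u,x\rangle .
$$

Both problems are admissible when $K\ge2$, and no point is $\varepsilon$-stationary for both. Before time $\tau(B)$, all returned samples have $\xi=0$ with probability at least $1/e$. On that event the two problems are indistinguishable. The algorithm thus fails on one of them with probability at least $1/(2e)>1/10$. ∎

## D Proof of Theorem 4.4

In this appendix, constants may depend on $k$. The objective has $N$ small doors hidden in the noisy coordinates. Finding a door requires either a rare informative sample or a search through a cube of volume about $B$.

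**The objective.** Fix integers $N,B\ge1$, and let $s=\max\{s_0,B^{1/k}\}$ for a large constant $s_0$. Points are pairs $(x,y)\in\mathbb R^k\times(\mathbb R^D)^N$.

Let $c_j=11\sqrt k\,s\,(j-1)e_1$. The balls $Z_j$ of radius $5\sqrt k\,s$ about the points $c_j$ are disjoint. Independently, draw $a_j$ uniformly from $c_j+[-s,s]^k$, and draw $u_j$ uniformly from the unit sphere of the $j$-th copy of $\mathbb R^D$. Write $q_j=\langle u_j,y\rangle$, with $q_0=s$ and $q_{N+1}=0$.

We use three families of functions of $x$.

- *Wells:* $h(x)=\sum_jw(|x-a_j|)$, where $w'(r)=\min\{r,1,(4\sqrt k\,s-r)_+\}$ and $w$ vanishes for large $r$.
- *Doors:* $\beta_j(x)=\chi(|x-a_j|^2/4)$.
- *Walls:* $d_j(x)=\sum_{i\le k}H(x_i-c_{j,i})$, where $H(0)=0$ and $H'(r)=\operatorname{sign}(r)\min\{(|r|-s)_+,A_1\}$.

The $j$-th well and door are supported in $Z_j$, and $|\nabla h|\le1$. We take $A_1=2+12\sup|\nabla\beta_j|$ and $s_0\ge\max\{A_1,4\}$.

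We also use three nondecreasing scalar functions with $C$-Lipschitz derivatives.

- $\Theta$ equals $0$ on $(-\infty,2]$ and $1$ on $[s,\infty)$, with $\Theta'\le C/s$ and $|\Theta''|\le C/s^2$.
- $\psi$ vanishes on $[-1,1]$ and satisfies $\psi'\le1$. Its derivative equals $1$ for $2\le|r|\le s$ and $0$ for $|r|\ge s+1$.
- $\zeta$ takes values in $[0,6]$ and satisfies $\zeta'\le1$, with equality on $[-2,2]$.

For a large constant $A_2$, define

$$
G=\sum_{j=1}^N\Big[\Theta(q_j)(d_{j+1}-d_j)-A_2\psi(q_j)-2\big(\beta_j\Theta(q_{j-1})+\Theta(q_{j+1})\big)\zeta(q_j)\Big].
$$

With $\xi\sim\mathrm{Bernoulli}(1/B)$ and $R=C_1Ns$ for a large constant $C_1$, set

$$
\Phi(x,y;\xi)=B\xi\,h(x)+d_1(x)+\chi(|y|^2/R^2)\,G+\frac{|y|^2}{2s},\qquad\Phi=\mathbb E\,\Phi(\cdot;\xi).
$$

The noise lies in the $x$ coordinates and has variance at most $B-1$.

We have $|d_{j+1}-d_j|\le Cs$. Near any $x$, only boundedly many of these differences and doors are nonconstant. Each $q_j$ interacts only with its neighbors. Hence $G$ is $C$-smooth, $|G|\le CNs$, and $|\nabla G|\le C\sqrt N$. It follows that $\Phi$ is $C$-smooth and has gap at most $CNs$.

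**Stationary points.** Suppose $|\nabla\Phi(x,y)|<1$. We show that $|y|<R/2$ and $q_N>s$.

For $|y|\ge R/2$, the gradient $y/s$ of the last term dominates the rest of $\nabla_y\Phi$ by more than $1$, if $C_1$ is large. So $|y|<R/2$, and the cutoff equals $1$ nearby. Dropping nonpositive terms gives

$$
\langle\nabla_y\Phi,u_j\rangle\le Cs\,\Theta'(q_j)-A_2\psi'(q_j)-2\big(\beta_j\Theta(q_{j-1})+\Theta(q_{j+1})\big)\zeta'(q_j)+\frac{q_j}s . \tag{6}
$$

For large $A_2$, the right side is at most $-1$ when $q_j\le-2$ or $2\le q_j\le s$. Each index is therefore either *off*, meaning $|q_j|<2$, or *on*, meaning $q_j>s$. By (6), an off index cannot be followed by an on index.

Suppose some index is off, and let $j$ be the first. Then (6) forces $\beta_j(x)<1$, so $|x-a_j|>1$. The walls telescope, giving

$$
\nabla_x\Phi=\nabla d_j+\nabla h-2\sum_{i\le j}\zeta(q_i)\nabla\beta_i .
$$

Outside the cube $c_j+[-s-A_1,s+A_1]^k$, the first term has norm at least $A_1$, and the rest has norm at most $A_1-1$.

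Inside this cube, only the $j$-th well and door contribute, and $1<|x-a_j|\le3\sqrt k\,s$. In the direction of $x-a_j$, the component of $\nabla h$ is $1$, and the other two components are nonnegative.

In both cases $|\nabla_x\Phi|\ge1$, a contradiction. Thus every index is on.

**Counting queries.** A query *exposes* $j$ if $|x-a_j|\le2$, or if $x\in Z_j$ and $\xi=1$. Let the *stage* be the largest $\ell$ such that $1,\dots,\ell$ have all been exposed. A point is *tame* if $|y|\ge R$, or if $|q_i|<1$ for all $i$ above the current stage.

At a tame query made at stage $\ell$, the answer does not involve $u_i$ for $i>\ell+1$. It involves $u_{\ell+1}$ only if the query exposes $\ell+1$.

As in Appendix C, simulate the execution by replacing with zero all $u_i$ above the stage reached after each query. Each simulated query is independent of the directions above its starting stage, and so is the output. If $|y|<R$, then $|q_i|\ge1$ has probability at most $R^2/D$ for each such direction. For any fixed query budget and large $D$, with probability at least $0.9$ all these points are tame and the two executions agree.

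Until $j$ is exposed, the simulation agrees with one in which the $j$-th well and door are deleted and $j$ is never counted as exposed. The latter is independent of $a_j$. Each of its queries in $Z_j$ meets the exposure condition with probability at most

$$
\frac1B+\Big(\frac2s\Big)^k\le\frac{1+2^k}B .
$$

Let $n_0=\lfloor B/(4+2^{k+2})\rfloor$. Then $j$ is exposed within its first $n_0$ queries in $Z_j$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ this happens for fewer than $N/2$ indices. On that event, since the sets $Z_j$ are disjoint, exposing all indices takes more than $N(n_0+1)/2\ge cNB$ queries.

With a smaller budget, the algorithm therefore outputs a tame point below stage $N$ with probability at least $0.4$. Such a point has $|\nabla\Phi|\ge1$. Fix a realization of $(a_j,u_j)_j$ for which this failure probability is attained.

**Scaling.** Scale as in Appendix C, with $\rho=1$ and $a=2\varepsilon$. We may take $B=1+\lfloor\sigma^2/(4\varepsilon^2)\rfloor$ and $N=\lfloor cK/s\rfloor$. The hypothesis on $K$ ensures $N\ge1$. The number of queries required is at least

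$$
cNB\ge c_k\,K\,(1+\sigma^2/\varepsilon^2)^{1-1/k}. \qquad∎
$$
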